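\documentclass[prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Fu}{F_{\mathrm u}}
\newcommand{\Fc}{F_{\mathrm c}}
\newcommand{\Ru}{R_{\mathrm u}}
\newcommand{\Rc}{R_{\mathrm c}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}

\begin{document}

\title{The Value of Dissipation in Learning a Unitary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A device known to be unitary is sometimes best modelled by a dissipative channel. We quantify this advantage. For every prior and all classical training data, the best unitary hypothesis has an average entanglement fidelity of at least the $3/2$ power of that of the best channel, and it loses at most $1/8$. Both bounds are optimal as the dimension $d$ grows. One further Haar-random training pair, known exactly, converts any channel hypothesis into a unitary one whose expected risk is larger by a factor of at most $1+1/(d+1)$. The worst-case number of further pairs needed to remove the loss altogether is $\Theta(d^{1/3})$, against $\Theta(d)$ for classical invertible functions.
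\end{abstract}

\maketitle

Every application of \emph{machine learning} begins with a choice of model. It seems natural to build into the model whatever is known about the target. Yet an \emph{improper} learner, whose hypothesis may violate known properties of the target, can outperform every proper one \cite{DSS}.

\emph{Quantum machine learning} (QML) faces this choice in a physical form. An uncharacterised closed quantum system acts as a unitary. It can be modelled by a unitary circuit, or by a \emph{dissipative quantum neural network} (QNN) \cite{Beer}, which discards qubits and introduces fresh ones. The second option gives access to general quantum channels, whose use as trainable models continues to be explored \cite{Wen}.

A basic limit on learning a unitary is the quantum \emph{No Free Lunch} (NFL) theorem of Poland, Beer, and Osborne \cite{PBO}. It has since been extended to entangled data, finite measurement statistics, and other learning protocols \cite{Sharma,Wang1,Wang2}. The theorem in \cite{PBO} concerns unitary hypotheses, whereas the numerical study that accompanies it trains a dissipative QNN. For a Haar-random target this difference is harmless (see the supplementary material). As soon as there is prior knowledge, however, a question arises: \emph{how much can be gained by modelling a unitary device with a non-unitary hypothesis, and how much data is that gain worth?}

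The closest earlier work concerns the correction of noise. Choosing a hypothesis is equivalent to choosing a correction for a mixed-unitary channel. The best correction is unitary for qubits \cite{KBF}, but need not be in higher dimensions \cite{Shahbeigi}. For weak noise, unitary corrections are optimal to first order; see \cite{CAE} for the leading-Kraus approximation and \cite{Picozzi} for the diamond distance. Among \emph{unital} corrections, the noncommutative little Grothendieck inequality limits the gain in fidelity to a factor of two \cite{Haagerup}. For arbitrary corrections at arbitrary fidelity, the best dimension-independent bound we know is a square law: some unitary attains the square of the optimal fidelity. This follows from the theorem of Barnum and Knill \cite{BK}, or from the noncommutative Marcus--Ree inequality of Devendra and Sahu \cite{DS}.

In this paper we replace the square law by an optimal \emph{three-halves law} and find the largest possible gain. We then show that a single random training pair almost cancels this gain, and we determine, up to a constant factor, how many pairs cancel it completely. Each of these results differs from its classical counterpart.

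\paragraph{Preliminaries.---}
We begin with the classical problem. Following \cite{PBO}, the appropriate analogue of a unitary is an \emph{invertible} function. Let $f$ be a permutation of $d$ points, drawn from an arbitrary prior, and let $S$ be any data about $f$. Write $A_{\mathrm{fn}}$ for the best probability of predicting $f(x)$ at a uniformly random $x$ with an arbitrary function, and $A_{\mathrm{inv}}$ for the best probability with a permutation. An inequality of Marcus and Ree \cite{MR} gives
\begin{equation}\label{eq:classical}
\boxed{A_{\mathrm{inv}}\ge A_{\mathrm{fn}}^2,\qquad A_{\mathrm{fn}}-A_{\mathrm{inv}}\le \tfrac14 .}
\end{equation}
Both bounds are optimal for large $d$. Moreover, a learner restricted to permutations may need a number of extra examples proportional to $d$ in order to catch up. The short proofs are in the supplementary material.

In the quantum problem the target is a unitary $U$ on $\mathbb{C}^d$, $d\ge2$. A \emph{hypothesis} is a channel $\cE(\rho)=\sum_iK_i\rho K_i^\dag$, with $\sum_iK_i^\dag K_i=1$. Its \emph{risk} is the probability that its output on a Haar-random pure input fails the test for the correct output:
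\begin{equation}\label{eq:risk}
\begin{split}
R_U(\cE)&=1-\int d\psi\,\langle\psi|U^\dag\cE(|\psi\rangle\langle\psi|)U|\psi\rangle\\
&=\frac{d}{d+1}\bigl(1-F_U(\cE)\bigr).
\end{split}
\end{equation}
Here $F_U(\cE)=\sum_i|\tau(U^\dag K_i)|^2$ is the \emph{entanglement fidelity} and $\tau=\tr/d$. For a unitary hypothesis this is the risk of \cite{PBO}.

A \emph{learning problem} consists of a prior for $U$ and classical data $S$, which may depend on $U$ in any way. A learner maps $S$ to a hypothesis, possibly at random. We write $\Fc$ and $\Fu$ for the largest average fidelities attainable with channel and with unitary hypotheses, and $\Rc$ and $\Ru$ for the corresponding risks.

The main example of data is a list of $n$ \emph{random training pairs} $(|\phi_j\rangle,U|\phi_j\rangle)$ with independent Haar-random inputs. In this case we write $\Ru(n)$, $\Rc(n)$, and so on. As in the idealisation behind the NFL theorem, these vectors are taken to be known exactly.

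\paragraph{The three-halves law and the conversion theorem.---}
Our first result holds for every learning problem in every dimension:
\begin{equation}\label{eq:law}
\boxed{\Fu\ge \Fc^{3/2},\qquad \Fc-\Fu\le\tfrac18 .}
\end{equation}
For each integer $k\ge2$ there are learning problems with
\begin{equation}\label{eq:sharp}
(\Fc,\Fu)\longrightarrow(k^{-2},k^{-3})\qquad\text{as }d\to\infty .
\end{equation}
Hence neither the exponent $3/2$, nor its prefactor $1$, nor the constant $1/8$ can be improved independently of $d$. In particular, dissipation can increase the fidelity by an arbitrarily large factor.

Our second result, the \emph{conversion theorem}, needs no prior. Let $U$ be any unitary and $\cE$ any channel whose description is known. Suppose we receive $m\ge1$ fresh random training pairs. From these and $\cE$ we can construct a random unitary $V$ such that
\begin{equation}\label{eq:conv}
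\boxed{\E\,R_U(V)\le\Bigl(1+\frac{1}{m(d+1)}\Bigr)R_U(\cE).}
\end{equation}
A second construction achieves
\begin{equation}\label{eq:conv2}
\boxed{\E\,R_U(V)\le R_U(\cE)\quad\text{if } m\ge d^{1/3}+1 .}
\end{equation}

Applied to the optimal channel learner, Eq.~(\ref{eq:conv}) with $m=1$ shows that the two learning curves nearly interlace, whatever the prior:
\begin{equation}\label{eq:interlace}
\Rc(n+1)\le \Ru(n+1)\le\frac{d+2}{d+1}\,\Rc(n).
\end{equation}
Both risks vanish for $n\ge d$. Summing Eq.~(\ref{eq:interlace}) over $0\le n<d$ therefore bounds the entire area between the curves:
\begin{equation}\label{eq:area}
\sum_{n\ge0}\bigl[\Ru(n)-\Rc(n)\bigr]\le \Ru(0)+\frac{d}{d+1}<2 .
\end{equation}

Our third result is that the conversion theorem is essentially optimal. Let $\Delta_m$ be the supremum of $\Ru(n+m)-\Rc(n)$ over all priors and all $n\ge 0$. Let $m_*$ be the least $m$ with $\Delta_m\le0$. This is the worst-case value of dissipation, measured in training pairs. As $d\to\infty$,
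\begin{equation}\label{eq:opt}
\boxed{\begin{gathered}
\Delta_m=\frac{1+o(1)}{md}\quad\text{for }1\le m=o(d^{1/3}),\\
(c_0-o(1))\,d^{1/3}\le m_*\le\lceil d^{1/3}\rceil+1,
\end{gathered}}
\end{equation}
where $c_0=\bigl(\tfrac{\sqrt5-1}{2}\bigr)^{5/3}\approx0.448$.

The classical and quantum problems compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Worst case, large $d$ & Permutations & Unitaries\\
\hline
Exponent of the law & $2$ & $3/2$\\
Largest gain & $1/4$ & $1/8$\\
Area between curves & $\Theta(d)$ & $<2$\\
Examples to catch up & $\Theta(d)$ & $\Theta(d^{1/3})$\\
\hline
\end{tabular}
\end{center}
The contrast in the last two rows has a simple origin. A channel wins by hedging: its Kraus operators cover several possibilities for $U$ at once. A classical example settles such a bet at only one point. A random superposition probes all of $U$, and it estimates the overlaps with \emph{all} the Kraus operators with a total variance below $1/d$.

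\paragraph{Proof of the three-halves law.---}
We first note that a learner restricted to unitaries may use any \emph{contraction} $K$, i.e., any operator of norm at most $1$. Indeed, write $K=W|K|$ with $W$ unitary, and put $V_\pm=We^{\pm i\arccos|K|}$. Then $K=\tfrac12(V_++V_-)$, so that for every $U$
\begin{equation}\label{eq:round}
\tfrac12\sum_\pm|\tau(U^\dag V_\pm)|^2\ge|\tau(U^\dag K)|^2 .
\end{equation}

Fix the data $S$ and let $\E$ denote the posterior average. Let $u$ be the best average fidelity of a unitary, and let $F$ be the average fidelity of a given channel. Diagonalising the Choi matrix of the channel gives Kraus operators
\[
K_i=\sqrt{p_i}\,E_i,\qquad\tau(E_i^\dag E_j)=\delta_{ij},
\]
with $p_1\ge p_2\ge\cdots$ and $\sum_ip_i=1$. Setting $q_i=\E|\tau(U^\dag E_i)|^2$, we have $F=\sum_ip_iq_i$.

We compare the channel with two unitary strategies. The first uses a single Kraus operator. Each $K_i$ is a contraction, so Eq.~(\ref{eq:round}) gives
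\begin{equation}\label{eq:a}
p_iq_i\le u\quad\text{for all }i.
\end{equation}
The second outputs an independent sample $U'$ from the posterior. Consider the positive operator $Q(X)=\E[\tau(U^\dag X)\,U]$ on matrices, with inner product $\tau(X^\dag Y)$. The $q_i$ are diagonal entries of $Q$ in an orthonormal basis, whence
\begin{equation}\label{eq:b}
\sum_iq_i^2\le\operatorname{Tr}Q^2=\E|\tau(U^\dag U')|^2\le u .
\end{equation}
The bound $\operatorname{Tr}Q^2\le u$ is the inequality of \cite{DS}. Either strategy alone gives only the square law. Combining them by H\"older's inequality, we find
\begin{equation}
\begin{split}
F&=\sum_i(p_iq_i)^{1/3}\,(q_i^2)^{1/3}\,p_i^{2/3}\\
&\le u^{1/3}\Bigl(\sum_iq_i^2\Bigr)^{1/3}\Bigl(\sum_ip_i\Bigr)^{2/3}\le u^{2/3}.
\end{split}
\end{equation}

For the additive bound there are two cases. If $p_1\le\frac12$ then $\sum_ip_i^2\le\frac12$, and the Cauchy--Schwarz inequality gives $F\le\sqrt{u/2}\le u+\frac18$.

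If $p_1>\frac12$, put $\beta=(1-p_1)/p_1\in[0,1)$ and $q'=(\sum_{i\ge2}q_i^2)^{1/2}$. Then $F\le p_1q_1+\beta p_1q'$. Averaging Eqs.~(\ref{eq:a}) and (\ref{eq:b}) gives $u\ge(1-\beta)p_1q_1+\beta(q_1^2+q'^2)$. Therefore
\begin{equation}
\begin{split}
F-u&\le\beta\bigl[q_1(p_1-q_1)+q'(p_1-q')\bigr]\\
&\le\tfrac12\beta p_1^2=\tfrac12p_1(1-p_1)\le\tfrac18 .
\end{split}
\end{equation}
Averaging over $S$, and using the concavity of $u^{2/3}$, proves Eq.~(\ref{eq:law}).

\paragraph{Proof of the conversion theorem.---}
If $m\ge d$ the pairs determine $U$ almost surely, so assume $m<d$. The training inputs span a Haar-random $m$-dimensional subspace. Call its projector $P$; by linearity we know $UP$. Define two vectors by
\begin{equation}
x_i=\tau(U^\dag K_i),\qquad \hat x_i=\tfrac1m\tr(PU^\dag K_i),
\end{equation}
and put $r=\|x\|$, so that $r^2=F_U(\cE)$. The vector $\hat x$ can be computed from the data. It is a randomised trace estimator, in the spirit of \cite{Hutchinson}. Since $\sum_i\tau(K_i^\dag K_i)=1$, Eq.~(\ref{eq:var}) of the supplementary material gives $\E\hat x=x$ and
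\begin{equation}\label{eq:sigma}
\begin{gathered}
\sigma^2\equiv\E\|\hat x-x\|^2=\lambda(1-r^2),\\
\lambda=\frac{d-m}{m(d^2-1)}\le\frac1{m(d+1)} .
\end{gathered}
\end{equation}
Note that the number of Kraus operators does not appear.

Let $\eta=\hat x/\|\hat x\|$, or any unit vector if $\hat x=0$, and set $K=\sum_i\bar\eta_iK_i$. By the Cauchy--Schwarz inequality $K$ is a contraction, and $\tau(U^\dag K)=\langle\eta|x\rangle$. Now $r^2-|\langle\eta|x\rangle|^2$ is the squared distance from $x$ to the complex line through $\eta$, and this line contains $\hat x$. Thus
\begin{equation}
1-\E|\tau(U^\dag K)|^2\le 1-r^2+\sigma^2=(1+\lambda)(1-r^2).
\end{equation}
Rounding $K$ as in Eq.~(\ref{eq:round}) proves Eq.~(\ref{eq:conv}).

To prove Eq.~(\ref{eq:conv2}) we use the same pairs again, this time to make the hypothesis exact on their span:
\begin{equation}
K'=UP+(1-UPU^\dag)K(1-P).
\end{equation}
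This operator can be computed from the data. It is a contraction, because its two terms have orthogonal supports and orthogonal ranges. With $t=m/d$ we have
\begin{equation}\label{eq:z}
z\equiv\tau(U^\dag K')=t(1-\|\hat x\|)+\langle\eta|x\rangle .
\end{equation}
We may assume $r>0$. By Eq.~(\ref{eq:round}) and Jensen's inequality it suffices to show that $\E\,\Re z\ge r$.

Put $e=x/r$ and $c=\E\,\Re\langle\eta|e\rangle$, so that $\E\|\eta-ce\|^2=1-c^2$. Because $\hat x-x$ has mean zero,
\begin{equation}
\begin{split}
r\le\E\|\hat x\|&=rc+\E\,\Re\langle\eta-ce|\hat x-x\rangle\\
&\le rc+\sigma\sqrt{1-c^2}.
\end{split}
\end{equation}
Hence $r^2(1-c)\le\sigma^2(1+c)$. Equivalently, $1-c\le2\sigma^2/\varrho^2$, where
\[
\varrho^2=r^2+\sigma^2=\lambda+(1-\lambda)r^2\le1 .
\]
We also have $\E\|\hat x\|\le\varrho$ and $\sigma^2=\mu(1-\varrho^2)$, where $\mu=\lambda/(1-\lambda)\le1/(md)$. Substituting into Eq.~(\ref{eq:z}) yields
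\begin{equation}
\E\,\Re z-r\ge(1-\varrho)\Bigl[t-2\mu\Bigl(\frac r{\varrho^2}+\frac r\varrho\Bigr)\Bigr].
\end{equation}
Since $r\le\varrho$ and $\varrho^2\ge2r\sqrt{\lambda(1-\lambda)}$, the square bracket is at least $t-\sqrt\mu\,(1+\mu)-2\mu$. This is nonnegative whenever
\begin{equation}\label{eq:cond}
m^{3/2}\ge\sqrt d+\frac2{\sqrt m}+\frac1{m\sqrt d}.
\end{equation}
If $m\ge d^{1/3}+1$ then $m^{3/2}\ge\sqrt d+\frac32$ by convexity. Also $m\ge3$, so the last two terms of Eq.~(\ref{eq:cond}) sum to less than $1.4$. This proves Eq.~(\ref{eq:conv2}).

The upper bounds in Eq.~(\ref{eq:opt}) follow from Eqs.~(\ref{eq:conv}) and (\ref{eq:conv2}).

\paragraph{Case study: devices for which dissipation pays.---}
A single family of priors supplies all our lower bounds. Take $kb\le d$, identify a subspace of the input with $\mathbb{C}^k\otimes\mathbb{C}^b$, and fix orthonormal output vectors $|1\rangle,\dots,|b\rangle$. Given random unit vectors $\xi_1,\dots,\xi_b\in\mathbb{C}^k$, let $U$ be Haar distributed subject to
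\begin{equation}\label{eq:prior}
U\bigl(|\xi_a\rangle\otimes|a\rangle\bigr)=|a\rangle,\qquad a=1,\dots,b.
\end{equation}

A channel can simply discard the factor $\mathbb{C}^k$. Take the Kraus operators $K_i=\sum_a|a\rangle(\langle i|\otimes\langle a|)$, together with the projector onto the complement of $\mathbb{C}^k\otimes\mathbb{C}^b$. Then $\tr(U^\dag K_i)=\sum_a\langle i|\xi_a\rangle$. Writing $\rms{X}=(\E\|X\|^2)^{1/2}$, we obtain
\begin{equation}\label{eq:Fc}
\sqrt{\Fc(0)}\ge\frac1d\rms{\textstyle\sum_a\xi_a}.
\end{equation}

A unitary $V$ must instead guess the vectors $\xi_a$. We have $\tr(U^\dag V)=\sum_a\langle v_a|\xi_a\rangle+T$. Here $\langle v_a|=\langle a|V(1\otimes|a\rangle)$ has norm at most $1$, and $T$ is the trace over the orthogonal complement of the vectors $|\xi_a\rangle\otimes|a\rangle$. Suppose $V$ is learned from $m$ pairs. Conditioned on the $\xi_a$ and on these pairs, $U$ is Haar distributed on that complement, apart from its known action on at most $m$ dimensions. Equation~(\ref{eq:nfl}) of the supplementary material then gives $\E|T|^2\le m^2+1$. Hence
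\begin{equation}\label{eq:Fu}
\sqrt{\E F_U(V)}\le\frac1d\sum_a\rms{\langle v_a|\xi_a\rangle}+\frac{\sqrt{m^2+1}}d .
\end{equation}

Now let $b=\lfloor d/k\rfloor$ and $m=0$, and let all the $\xi_a$ equal one Haar-random vector. Then $\Fc\ge(b/d)^2$ and $\sqrt{\Fu}\le k^{-3/2}+1/d$. Together with Eq.~(\ref{eq:law}) this proves Eq.~(\ref{eq:sharp}). The same limits occur for any fixed number of prescribed training inputs, if we let $U$ be the identity on their span and place the example in the complement.

For $k=2$ and even $d$ the winning channel is very simple: it \emph{resets one qubit}. It has fidelity $1/4$, while no unitary exceeds $1/8+o(1)$. Resetting a single qubit thus realises, asymptotically, the largest possible gain from dissipation.

For the lower bounds in Eq.~(\ref{eq:opt}) we take the $\xi_a$ to be very noisy copies of one hidden vector. The analysis is given in the supplementary material.

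\paragraph{Conclusions.---}
Dissipative hypotheses can outperform unitary ones on unitary targets. With classical data their advantage obeys an optimal three-halves law and never exceeds $1/8$ in entanglement fidelity. It is also fragile. One random training pair reduces it to $O(1/d)$, and $\Theta(d^{1/3})$ pairs are sufficient, and in the worst case necessary, to eliminate it. The supplementary material gives a version of the conversion that uses only single copies of unknown training states.

Several questions remain. We have not determined the constant in $m_*$, which lies asymptotically between $0.448$ and $1$, nor the optimal trade-off between the points of Eq.~(\ref{eq:sharp}). Our lower bounds in Eq.~(\ref{eq:opt}) use $n=0$. Finally, we have not treated hypotheses that keep training states in a quantum memory until the test input arrives.

\onecolumngrid
\appendix
\section{Supplementary material}

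\subsection{Haar measure identities}

Let $P$ be a Haar-random projector of rank $m$ on $\mathbb{C}^d$. Then $\E P=(m/d)1$. By unitary invariance $\E\,P\otimes P=\alpha_1 1+\alpha_2\,\textsc{swap}$. Taking traces against $1$ and $\textsc{swap}$ gives $\alpha_1d^2+\alpha_2d=m^2$ and $\alpha_1d+\alpha_2d^2=m$, so that $\alpha_2=m(d-m)/[d(d^2-1)]$. Applying this to the traceless part of a matrix $Z$, we get
\begin{equation}\label{eq:var}
\E\Bigl|\frac{\tr(PZ)}m-\tau(Z)\Bigr|^2=\frac{d-m}{m(d^2-1)}\Bigl(\tau(Z^\dag Z)-|\tau(Z)|^2\Bigr).
\end{equation}
The case $m=1$ also gives
\begin{equation}\label{eq:two}
\int d\psi\,\langle\psi|A|\psi\rangle\langle\psi|B|\psi\rangle=\frac{\tr A\,\tr B+\tr AB}{d(d+1)},
\end{equation}
which implies Eq.~(\ref{eq:risk}).

Next we adapt the computation of \cite{PBO} to non-unitary hypotheses. Let $U$ be a Haar-distributed unitary between two $D$-dimensional spaces, conditioned on its action on a fixed $n$-dimensional subspace with projector $P$. Let $K_i$ be fixed operators with $\sum_iK_i^\dag K_i\le1$. Then
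\begin{equation}\label{eq:nfl}
\sum_i\E|\tr(U^\dag K_i)|^2\le n^2+1 .
\end{equation}
To see this, write $\tr(U^\dag K_i)=\tr(PU^\dag K_i)+\tr(W^\dag B_i)$. Here $B_i=(1-UPU^\dag)K_i(1-P)$ is fixed, and $W$ is Haar distributed in dimension $D-n$. The first term is deterministic, with squared modulus at most $n\tr(PK_i^\dag K_i)$. The second is absent if $n=D$. Otherwise it has mean zero and second moment $\tr(B_i^\dag B_i)/(D-n)$. Summing over $i$ proves Eq.~(\ref{eq:nfl}). In particular, the NFL bound of \cite{PBO} holds for channel hypotheses, and for the Haar prior dissipation brings no gain.

\subsection{Optimality of the conversion theorem}

Let $d\to\infty$, with $m\ge1$ and $m^3/d\to\theta^2<\infty$. We prove that for every $s>0$
\begin{equation}\label{eq:master}
\liminf_{d\to\infty}\ md\,\Delta_m\ \ge\ s-\Bigl(\frac s{\sqrt{1+s}}+\theta\Bigr)^2 .
\end{equation}
This implies both lower bounds in Eq.~(\ref{eq:opt}). For $\theta=0$ the right-hand side is $s/(1+s)$, which tends to $1$ as $s\to\infty$. For $s=(\sqrt5-1)/2$ we have $1+s=1/s$, and the right-hand side is positive when
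\[
\theta<s^{1/2}-s^{3/2}=s^{5/2}=c_0^{3/2}.
\]
So $\Delta_m>0$ for $m=\lfloor c\,d^{1/3}\rfloor$, for any fixed $0<c<c_0$ and all large $d$. The same then holds for smaller $m$, because $\Delta_m$ is nonincreasing.

\emph{The prior.} Fix $w\in(0,1)$ and put
\[
\gamma=\frac w{1-w},\qquad k=\bigl\lceil\sqrt{\gamma md/s}\,\bigr\rceil,\qquad b=\lfloor d/k\rfloor .
\]
Then $k,b\to\infty$ and
\begin{equation}\label{eq:scal}
\frac mk\to0,\qquad\frac{\gamma bm}k\to s,\qquad md\cdot\frac{wb^2}{d^2}\to(1-w)s .
\end{equation}
Let $\xi$ be a Haar-random unit vector in $\mathbb{C}^k$. Let $h_1,\dots,h_b$ be independent circular complex Gaussian vectors with covariance $1/k$ times the identity. In Eq.~(\ref{eq:prior}) we take
\[
g_a=\sqrt w\,\xi+\sqrt{1-w}\,h_a,\qquad \xi_a=g_a/\|g_a\| .
\]
We have
\begin{equation}\label{eq:close}
\E\|\xi_a-g_a\|^2\le\E\bigl(1-\|g_a\|^2\bigr)^2=\frac{1-w^2}k\le\frac1k .
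\end{equation}
Since $\rms{\sum_ag_a}\ge b\sqrt w$, Eq.~(\ref{eq:Fc}) gives
\begin{equation}\label{eq:Fc2}
\sqrt{\Fc(0)}\ge\frac bd\bigl(\sqrt w-k^{-1/2}\bigr).
\end{equation}

\emph{What the pairs reveal.} Condition on the $m$ training inputs; all estimates below are uniform in them. Let $\phi_{ja}=(1\otimes\langle a|)\phi_j\in\mathbb{C}^k$ be the component of $\phi_j$ in the $a$th input block. Choose an $m$-dimensional subspace $L_a\subset\mathbb{C}^k$ containing $\phi_{1a},\dots,\phi_{ma}$, and call its projector $\Pi_a$. Define
\[
y_a=\Pi_ag_a,\qquad\nu_a=\|(1-\Pi_a)g_a\| .
\]
These quantities determine the output amplitudes $\langle a|U|\phi_j\rangle=\langle\xi_a|\phi_{ja}\rangle$.

The remaining components of the $m$ outputs are the images of $m$ vectors under a Haar-random unitary. Their law therefore depends only on their Gram matrix, and by unitarity this matrix is fixed by the inputs and the amplitudes above. Hence the training data, and with them the learned unitary $V$, depend on $(\xi,h_1,\dots,h_b)$ only through $(y,\nu)$.

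\emph{The information about $\xi$.} We use standard properties of the mutual information $I$ \cite{CT}. Given $\xi$, all the $y_a$ and $\nu_a$ are independent. Thus
\[
I(\xi;V)\le I(\xi;y)+\sum_aI(\xi;\nu_a).
\]
The vector $y$ is a linear image of $\xi$ in additive Gaussian noise, and $\E|\xi\rangle\langle\xi|=1/k$. The Gaussian maximum-entropy bound and the concavity of the logarithm give
\[
I(\xi;y)\le\log\det\Bigl(1+\gamma\sum_a\Pi_a\Bigr)\le k\log\Bigl(1+\frac{\gamma bm}k\Bigr).
\]
The law of $\nu_a$ given $\xi$ depends only on $\ell=\|(1-\Pi_a)\xi\|$. Compare it with the law for $\ell=1$. By data processing, the relative entropy is at most that between two Gaussians with covariance $(1-w)/k$ whose means are a distance $\sqrt w\,(1-\ell)$ apart. The latter equals $\gamma k(1-\ell)^2$. Since $1-\ell\le\|\Pi_a\xi\|^2$,
\[
\sum_aI(\xi;\nu_a)\le\gamma k\sum_a\E\|\Pi_a\xi\|^4=\frac{\gamma b\,m(m+1)}{k+1}=O(m)=o(k).
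\]
Altogether, $I(\xi;V)\le k\,[\log(1+s)+o(1)]$.

\emph{The overlap with $\xi$.} The Donsker--Varadhan inequality states that $\E f(\xi,V)\le I(\xi;V)+\log\E e^{f(\xi',V)}$, where $\xi'$ is an independent copy of $\xi$. We apply it to $f=-(k-2)\log(1-|\langle v_a|\xi\rangle|^2)$.

For a fixed unit vector $v$, the variable $|\langle v|\xi'\rangle|^2$ has density $(k-1)(1-p)^{k-2}$ on $p\in[0,1]$. As $\|v_a\|\le1$, it follows that $\E e^{f(\xi',V)}\le k-1$. By Jensen's inequality,
\[
-(k-2)\log\bigl(1-\E|\langle v_a|\xi\rangle|^2\bigr)\le I(\xi;V)+\log(k-1).
\]
Therefore, uniformly in $a$ and in the learner,
\begin{equation}\label{eq:ov}
\E|\langle v_a|\xi\rangle|^2\le\frac s{1+s}+o(1).
\end{equation}

\emph{The overlap with the noise.} Split $h_a=h^\parallel+h^\perp$, where $h^\parallel$ lies in $L_a+\mathbb{C}\xi$ and $h^\perp$ is orthogonal to this subspace. The pair $(y,\nu)$ is determined by $\xi$, $h^\parallel$, $\|h^\perp\|$, and the other noise vectors. Given these and $V$, the direction of $h^\perp$ is thus still uniform. Consequently
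\begin{equation}\label{eq:noise}
\E|\langle v_a|h_a\rangle|^2\le\E\|h^\parallel\|^2+\frac1k\le\frac{m+2}k=o(1).
\end{equation}

\emph{Conclusion.} Equations~(\ref{eq:close}), (\ref{eq:ov}), and (\ref{eq:noise}) give $\rms{\langle v_a|\xi_a\rangle}\le\sqrt{ws/(1+s)}+o(1)$. We insert this into Eq.~(\ref{eq:Fu}) and use Eqs.~(\ref{eq:scal}) and (\ref{eq:Fc2}). The result is
\[
\limsup\sqrt{md\,\Fu(m)}\le\frac{s\sqrt{1-w}}{\sqrt{1+s}}+\theta,\qquad
\liminf\ md\,\Fc(0)\ge(1-w)s .
\]
Finally, $\Delta_m\ge\frac d{d+1}[\Fc(0)-\Fu(m)]$ for each $w$. Letting $w\to0$ proves Eq.~(\ref{eq:master}).

\subsection{Conversion from single copies of the training pairs}

Suppose that each fresh pair is available only as one copy of the state $|\phi\rangle\otimes U|\phi\rangle$, with $\phi$ Haar-random and unknown. We show that $O(\epsilon^{-6})$ such pairs, independently of $d$, convert any known channel $\cE$ into a random unitary $V$ with $\E R_U(V)\le R_U(\cE)+3\epsilon$, for any $\epsilon\in(0,1)$. We make no claim about the computational cost.

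Use the orthogonal Kraus operators $K_i=\sqrt{p_i}E_i$ of the main text and keep the first $N=\lceil1/\epsilon\rceil$ of them. By Bessel's inequality $\sum_i|\tau(U^\dag E_i)|^2\le1$, so the discarded components of $x$ have squared norm at most $p_{N+1}\le\epsilon$.

The operator $(K_j^\dag\otimes1)\,\textsc{swap}\,(K_i\otimes1)$ has norm at most $1$. By Eq.~(\ref{eq:two}), its mean in a training pair is
\[
\frac{d\,x_i\bar x_j+p_i\delta_{ij}}{d+1}.
\]
For each $i,j\le N$, measure its real and imaginary parts on $O(N^2/\epsilon^2)$ pairs each. This yields a Hermitian estimate of the matrix $(x_i\bar x_j)_{i,j\le N}$ with expected Hilbert--Schmidt error at most $\epsilon$. A top unit eigenvector $\eta$ of the estimate then satisfies $\E|\langle\eta|x\rangle|^2\ge\|x\|^2-3\epsilon$. Rounding $\sum_i\bar\eta_iK_i$ as in Eq.~(\ref{eq:round}) completes the construction.

\subsection{The classical problem for invertible functions}

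Given the data, the probabilities $\pi_{xy}=\mathbb{P}[f(x)=y]$ form a doubly stochastic matrix. The best function has accuracy $\frac1d\sum_x\max_y\pi_{xy}$. A permutation sampled from the posterior has accuracy
\[
\frac1d\sum_{x,y}\pi_{xy}^2\ge\Bigl(\frac1d\sum_x\max_y\pi_{xy}\Bigr)^2 .
\]
Averaging over the data gives Eq.~(\ref{eq:classical}).

For optimality let $d=kb$ with $k\ge2$, and divide the inputs into $b$ groups of size $k$. In group $a$, one uniformly chosen member is mapped to the output $a$. All other inputs are mapped to the remaining $d-b$ outputs by a uniformly random bijection. Sending every member of group $a$ to $a$ gives $A_{\mathrm{fn}}\ge1/k$. A permutation can send only one input to $a$, and any guess of one of the remaining outputs is correct with probability at most $1/(d-b)$. Hence $A_{\mathrm{inv}}\le1/k^2+1/(d-b)$, and both bounds in Eq.~(\ref{eq:classical}) are asymptotically attained.

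Now take $k=2$ and supply $m<d/2$ random examples $(x,f(x))$. They touch at most $m$ groups. In every other group the special member remains uniformly distributed, and at least $d/2-m$ of the remaining outputs are unseen. Thus
\[
A_{\mathrm{inv}}(m)\le\frac14+\frac{2m}d+\frac1{d/2-m}.
\]
For $m\le d/10$ this is at most $0.45+2.5/d$, whereas $A_{\mathrm{fn}}\ge1/2$ with no examples at all. So both the number of examples needed to catch up and the area between the learning curves are $\Omega(d)$.

Both are also $O(d)$ for every prior. The gap between the curves at $n$ examples is at most the probability $(1-1/d)^n$ that the test point is unseen, and these probabilities sum to $d$. For the number of examples, take a function hypothesis with error rate $\delta$. After $d$ further examples, correct it on the points seen; its expected error rate is then at most $\delta/e$. A function with $j$ errors has an image of size at least $d-j$, so changing at most $j$ of its values makes it a permutation. The resulting permutation has expected error rate at most $2\delta/e\le\delta$.

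\end{document}
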